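# ROUGH DENSITIES AND LIPSCHITZ GRADIENTS OF PROBABILITY FUNCTIONS: SHARP THRESHOLDS FOR ALMOST EVERY CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** For polyhedral systems $Q\xi\le h(x)$, the Lipschitz gradient guarantee of van Ackooij, Chiu, de Oliveira and Pérez-Aros assumes a continuously differentiable density with decaying tails. We determine how far this hypothesis can be weakened if a null set of matrices is discarded. When $\xi\in\mathbb R^m$ has a bounded density and $m\ge5$, the function $y\mapsto\mathbb P(g(\xi)+Q\xi\le y)$ is $C^2$ for each Borel mapping $g$ and almost every $Q$, whatever the number of inequalities. Our main result is a matching counterexample in dimension four. There is a continuous, compactly supported density such that, for every $Q$ with nonzero and pairwise independent rows, $\mathbb P(Q\xi\le y)$ is not $C^{1,1}$ near any point where its value lies in $(0,1)$. For polyhedral systems and compactly supported densities, we also identify the critical Hölder exponent $1/2$ for $m=3$ and the critical integrability exponent $m/(m-2)$ for $m\ge5$. For $m=2$, no Hölder exponent below one suffices.

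2020 *Mathematics Subject Classification.* 90C15, 90C31, 44A12, 42B10.

*Key words and phrases.* Stochastic optimization, Probability functions, Generic regularity, Radon transform.

## 1. Introduction

A random vector $\xi\in\mathbb R^m$ and a mapping $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ define the *probability function*

$$\varphi(x):=\mathbb P\big(G(x,\xi)\le0\big).\tag{1}$$

It is the objective in probability maximization and the constraint in chance-constrained programming [12]. The standard analysis of first-order methods for either problem needs $\nabla\varphi$ to be locally Lipschitz.

First derivatives of $\varphi$ have been obtained from surface integrals [14] and from spherical–radial representations [16, 18]. Gaussian polyhedral systems are treated in [5, 6], and second derivatives in [17]. Recently, van Ackooij, Chiu, de Oliveira and Pérez-Aros [15] addressed Lipschitz continuity of the gradient for general distributions. They assume smooth constraints that are convex in the random argument, growth conditions, the rank-2 constraint qualification (R2CQ), and a $C^1$ density. Their algorithm for probability maximization rests on the polyhedral case [15, Corollary 3.4]. That corollary states that $\mathbb P(Q\xi\le h(x))$ inherits $C^{1,1}$ regularity from $h$ at Slater points, provided the rows of $Q$ are pairwise independent and the density is $C^1$ with suitable decay.

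If the conclusion must hold for all such matrices, little smoothness can be saved. For example, when $\xi$ has independent components and $Q=(1,0,\dots,0)$, the derivative of $\mathbb P(Q\xi\le y)$ is the density of $\xi_1$. This obstruction, however, uses a special direction, and R2CQ already excludes a null set of matrices. We therefore ask what is needed for *almost every* $Q$, in the spirit of genericity results for linearly perturbed optimization problems [13, 3].

The answer depends on $m$. For the function $y\mapsto\mathbb P(Q\xi\le y)$ and compactly supported densities, it is as follows.

| Dimension | Classes that give $C^2$ for almost every $Q$ | Classes containing a density that fails $C^{1,1}$ for every $Q$ with nonzero, pairwise independent rows |
|---|---|---|
| $m=2$ | – | $C^{\alpha}$, for each $\alpha<1$ |
| $m=3$ | $C^\alpha$, $\alpha>1/2$ | $C^{1/2}$ |
| $m=4$ | $C^\alpha$, $\alpha>0$ | $C^0$ |
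| $m\ge5$ | $L^r$, $r>m/(m-2)$ | $L^{m/(m-2)}$ (with $p=2$) |

Our main contribution is the last column for $m\le4$. A single density works for all these matrices simultaneously, and both inequalities of the descent lemma fail near every point with probability in $(0,1)$.

The second contribution shows that these examples are sharp for $m=3,4$ and cease to exist for $m\ge5$. With a bounded density and $m\ge5$, almost every linear perturbation of a separable system $g(\xi)\le h(x)$, with $h$ locally $C^{1,1}$, has a locally $C^{1,1}$ probability function. Here $g$ need only be measurable, and no convexity, growth condition or constraint qualification is assumed. The exceptional null set depends on the data, so this does not certify any prescribed matrix.

The closest earlier results come from harmonic analysis. Almost every projection of a rough function or measure is regular; see Falconer [4], Oberlin and Stein [10], and Peres and Schlag [11]. For one or two linear inequalities, our positive statements essentially follow from this theory. It concerns the density of $Q\xi$, which does not exist when $p>m$. We estimate the distribution function instead, and obtain a threshold independent of $p$. The averaging argument is due to Kaufman [9] and Kahane [8]; Hunt and Kaloshin [7] used such averaging for linear perturbations of nonlinear maps.

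For the counterexample we use random sums of thin plates, a familiar device in Kakeya-type problems. We then truncate and repair, an idea borrowed from de Leeuw, Kahane and Katznelson [2]. We know of no earlier continuous, compactly supported function on $\mathbb R^4$ all of whose one-dimensional marginals fail to be Lipschitz.

Section 2 sets out the hypotheses and Section 3 states the results. The positive statements are proved in Section 4. The counterexample is built in Section 5, which can be read independently of Section 4.

**Notation and Terminology.** The rows of $Q\in\mathbb R^{p\times m}$ are $q_1,\dots,q_p$, and "almost every" refers to Lebesgue measure. We write $\mathbb B$ for the open unit ball of $\mathbb R^m$ and $e_m$ for the last coordinate vector. The Fourier transform is $\hat F(\zeta)=\int F(z)e^{-i\langle\zeta,z\rangle}dz$, and $H^b$ is the $L^2$ Sobolev space of order $b$. A function $\Phi$ is *semiconvex* near a point if $\Phi+L\|\cdot\|^2$ is convex on a ball around that point for some $L$. It is *semiconcave* if $-\Phi$ is semiconvex. A $C^{1,1}$ function is both. The positive constants $c,C$ may change from line to line.

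## 2. Background: energy condition and admissible matrices

We distinguish the right-hand side $y\in\mathbb R^p$ from the parameters $u\in\mathbb R^d$, $d\ge0$, that interact with the random vector. For $g:\mathbb R^d\times\mathbb R^m\to\mathbb R^p$, put

$$\Phi_Q(u,y):=\mathbb P\big(g(u,\xi)+Q\xi\le y\big).\tag{2}$$

The *separable case* is $d=0$. The *polyhedral case* is $d=0$ and $g=0$.

**Assumption 1.** *The mapping $g$ is Borel. If $d\ge1$, then $g(\cdot,z)$ is $C^\infty$ for each $z$, and $\sup_{u\in U}\|\partial_u^\beta g(u,\xi)\|$ has finite moments of all orders for each bounded set $U$ and each multi-index $\beta\neq0$.*

**Definition 1** (Energy). *For $s>0$, the $s$-energy of $\xi$ is $I_s(\xi):=\mathbb E\|\xi-\xi'\|^{-s}$, where $\xi'$ is an independent copy of $\xi$.*

**Remark 1.** Suppose that $\xi$ has a density in $L^r$ with $1<r\le2$. Young's convolution inequality, applied to the kernel $\|z\|^{-s}\mathbf 1_{\mathbb B}(z)$, gives $I_s(\xi)<\infty$ for $s<2m(1-1/r)$. A density in $L^r$ with $2\le r\le\infty$ belongs to $L^2$, so in that case $I_s(\xi)<\infty$ for all $s<m$.

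**Definition 2** (Admissible matrix). *A matrix is admissible if its rows are nonzero and pairwise linearly independent.*

This is the form that R2CQ takes in [15, Corollary 3.4].

## 3. Sharp thresholds for $C^{1,1}$ regularity of probability functions

We first state the positive results. The two theorems are proved in Section 4.

**Theorem 3.1.** *Let Assumption 1 hold, let $k\ge1$ be an integer, and suppose that $I_s(\xi)<\infty$ for some $s>d+2k$. Then $\Phi_Q\in C^k(\mathbb R^d\times\mathbb R^p)$ for almost every $Q$.*

*Moreover, let $Z$ be a $p\times m$ matrix with independent standard Gaussian entries. For each compact set $\mathcal K$ and each $\sigma\in(d+2k,s)$, there is a constant $C$ such that*

$$\mathbb E_Z\|\Phi_{\tau Z}\|_{C^k(\mathcal K)}\le C\tau^{-\sigma/2}\qquad\text{for all }\tau\in(0,1].$$

**Corollary 3.2.** *Let $m\ge5$, let $\xi$ have a density in $L^r$ for some $r>m/(m-2)$, and let $g:\mathbb R^m\to\mathbb R^p$ be Borel. For almost every $Q$, the function $\Phi_Q$ is $C^2$. For these $Q$, the function*

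$$\varphi(x)=\mathbb P\big(g(\xi)+Q\xi\le h(x)\big)$$

*is locally $C^{1,1}$ for every $n$ and every locally $C^{1,1}$ mapping $h:\mathbb R^n\to\mathbb R^p$.*

*Proof.* By Remark 1, $I_s(\xi)<\infty$ for some $s>4$. Apply Theorem 3.1 with $d=0$ and $k=2$, and compose with $h$. □

**Theorem 3.3.** *Consider the polyhedral case with $m\in\{3,4\}$. If $\xi$ has a density in $H^b$ for some $b>(4-m)/2$, then $\Phi_Q\in C^2(\mathbb R^p)$ for almost every $Q$. In particular, this holds for compactly supported densities that are Hölder continuous with exponent greater than $(4-m)/2$.*

For the lower bound, fix the following modulus of continuity on $(0,1]$:

$$\omega(t):=\begin{cases}t^{\alpha},\quad 0<\alpha<1,&\text{if }m=2,\\ t^{1/2},&\text{if }m=3,\\ \big(\log(e/t)\big)^{-\alpha},\quad 0<\alpha<\tfrac12,&\text{if }m=4.\end{cases}\tag{3}$$

The associated norm is

$$\|F\|_\omega:=\|F\|_\infty+\sup_{0<\|z-z'\|\le1}\frac{|F(z)-F(z')|}{\omega(\|z-z'\|)}.$$

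Let $\mathcal D$ be the closure, in this norm, of the $C^\infty$ probability densities on $\mathbb R^m$ that vanish outside $\mathbb B$. It is a complete metric space consisting of continuous densities.

**Theorem 3.4** (Main result). *Consider the polyhedral case with $m\in\{2,3,4\}$. There is a dense $G_\delta$ set of densities in $\mathcal D$ with the following property. For every $p\ge1$, every admissible $Q\in\mathbb R^{p\times m}$ and every $\bar y$ with $0<\Phi_Q(\bar y)<1$, the function $\Phi_Q$ is neither semiconvex nor semiconcave near $\bar y$. In particular, it is not $C^{1,1}$ near $\bar y$.*

The proof is given in Section 5. The next proposition shows that the remaining exponents are also sharp.

**Proposition 3.5.**

*a) For $m\ge5$ there is a compactly supported density in $L^{m/(m-2)}$ such that, for every admissible $Q\in\mathbb R^{2\times m}$, the function $\mathbb P(Q\xi\le y)$ is not $C^{1,1}$ near $y=0$.*

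*b) For $m=d+4$ and $p=1$ there are a bilinear $g$ and a continuous, compactly supported density such that $\Phi_Q$ is not locally $C^{1,1}$ for any $Q$.*

*c) For $m=4$, Theorem 3.4 is false if $\alpha>1/2$ in (3).*

*Proof.* a) Take $f(z)=c\|z\|^{2-m}/\log(1/\|z\|)$ for $\|z\|<1/2$, and $f=0$ elsewhere. Then $f\in L^{m/(m-2)}$, and its integral over the $(m-2)$-dimensional space $\ker Q$ is infinite. By Fatou's lemma, the density of $Q\xi$ tends to infinity at the origin. Thus $t^{-2}\,\mathbb P(Q\xi\in(0,t]^2)\to\infty$ as $t\downarrow0$. This quantity is a mixed second difference quotient of the distribution function.

b) Let $\xi=(\xi^1,\xi^2)\in\mathbb R^4\times\mathbb R^d$ have independent blocks. Give $\xi^1$ a density from Theorem 3.4, and $\xi^2$ any continuous, compactly supported density. Put $g(u,z)=\langle u,z^2\rangle$. For $Q=(q^1,q^2)$ we have $\Phi_Q(-q^2,y)=\mathbb P(\langle q^1,\xi^1\rangle\le y)$. This function of $y$ is discontinuous if $q^1=0$, and Theorem 3.4 applies to it otherwise.

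c) Let $f\in\mathcal D$. Average the bound $\|f(\cdot+h)-f\|_2^2\le C\omega(\|h\|)^2$ over $\|h\|\le1/R$. Plancherel's theorem gives $\int_{\|\zeta\|\ge R}|\hat f|^2\le C\omega(1/R)^2$ for $R\ge1$. By Cauchy–Schwarz, the shell $2^{2^l}\le\|\zeta\|\le2^{2^{l+1}}$ contributes at most $C2^{l(1/2-\alpha)}$ to $\int|\hat f(\zeta)|\|\zeta\|^{-2}d\zeta$. This integral is therefore finite. In polar coordinates, $\int_0^\infty r|\hat f(rq)|\,dr<\infty$ for almost every unit vector $q$. For those $q$, the density of $\langle q,\xi\rangle$ is $C^1$. □

**Remark 2** (Probability maximization). In Corollary 3.2, the marginal distribution functions of $g(\xi)+Q\xi$ are also $C^2$ for almost every $Q$, by the case $p=1$. On a nonempty compact convex feasible set, the regularity required in [15, Assumption 4] therefore holds. The vector $g(\xi)+Q\xi$ need not have a density.

**Remark 3** (The exceptional set). For nonlinear $g$, the exceptional set may contain matrices at which R2CQ holds. Let $\xi$ be standard Gaussian in $\mathbb R^m$, $m\ge2$. Let $\mathsf N$ be the standard normal distribution function and $a(t)=\int_{-\infty}^t\mathsf N$. For $x\in\mathbb R$, consider

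$$G_1(x,z)=z_2+x-1,\qquad G_2(x,z)=z_2+a(z_1)-1.$$

These functions are convex, are negative at the origin, and have bounded first and second derivatives. Their $z$-gradients are independent everywhere. From $\varphi(x)=\mathbb E\,\mathsf N(1-\max\{x,a(\xi_1)\})$ we obtain

$$\varphi'(x)=-\mathsf N'(1-x)\,\mathbb P(a(\xi_1)<x).$$

Hence $\varphi'(0)=0$. At $x=a(t)$ we have $|\varphi'(x)|/x=\mathsf N'(1-x)\mathsf N(t)/a(t)$, which tends to infinity as $t\to-\infty$.

These data satisfy the hypotheses of [15, Theorem 3.1] at $\bar x=0$, so that theorem needs a further assumption for unbounded nonlinear systems. The proof of Lemma 4.15 there omits the variation of the log-sum-exponential weights. The example is not polyhedral, and none of our proofs uses a result of [15].

## 4. Technical results and proofs of the regularity statements

### 4.1. A Fourier criterion

Fix $R>0$ and a bounded open cube $U\subset\mathbb R^d$. Fix also a smooth $\Theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-R-1]$ and to $0$ on $[-R,\infty)$. Write $Y=g(u,\xi)+Q\xi$. For nonempty $J\subset\{1,\dots,p\}$ and $\eta\in\mathbb R^J$, put $\lambda:=1+\|\eta\|$ and

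$$c_J(u,\eta):=\mathbb E\Big[\prod_{j\notin J}\Theta(Y_j)\prod_{j\in J}e^{i\eta_jY_j}\Big].$$

By Assumption 1, this function may be differentiated in $u$ under the expectation. Define

$$M_J(Q):=\sum_{|\beta|\le k}\int_{\mathbb R^J}\lambda^{k-|\beta|}\sup_{u\in U}|\partial_u^\beta c_J(u,\eta)|\prod_{j\in J}\frac{d\eta_j}{1+|\eta_j|}.$$

**Lemma 4.1.** *If every $M_J(Q)$ is finite, then $\Phi_Q$ is $C^k$ on $U\times(-R,R)^p$. Its $C^k$ norm there is at most $C(1+\sum_JM_J(Q))$, with $C$ independent of $Q$.*

*Proof.* For $|t|<R$, write $\mathbf 1_{(-\infty,t]}=\Theta+\rho_t$, where $\rho_t:=(1-\Theta)\mathbf 1_{(-\infty,t]}$. The functions $\rho_t$ have uniformly bounded supports and variations, and $\partial_t\hat\rho_t(r)=e^{-irt}$. Hence

$$|\partial_t^l\hat\rho_t(r)|\le C(1+|r|)^{l-1},\qquad 0\le l\le k.\tag{4}$$

Expand $\Phi_Q(u,y)=\mathbb E\prod_j\big(\Theta(Y_j)+\rho_{y_j}(Y_j)\big)$. The term $\mathbb E\prod_j\Theta(Y_j)$ is smooth, with derivative bounds independent of $Q$. Each remaining term has the form

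$$\mathbb E\Big[\prod_{j\notin J}\Theta(Y_j)\prod_{j\in J}\rho_{y_j}(Y_j)\Big]=(2\pi)^{-|J|}\int_{\mathbb R^J}c_J(u,\eta)\prod_{j\in J}\hat\rho_{y_j}(\eta_j)\,d\eta.\tag{5}$$

To justify (5), convolve each $\rho_{y_j}$ with a smooth probability density supported in $(0,\varepsilon)$, and apply Fourier inversion. As $\varepsilon\downarrow0$, the convolutions converge at every point, because $\rho_{y_j}$ is left-continuous. Dominated convergence applies on the left. It applies on the right by (4) and the finiteness of $M_J(Q)$.

The same two facts allow $k$ continuous derivatives in $(u,y)$ to be taken under the integral in (5), and they give the stated bound. □

The number of inequalities will not affect the thresholds. The reason is that $\lambda^{-\varepsilon}\le\prod_{j\in J}(1+|\eta_j|)^{-\varepsilon/p}$, so

$$\int_{\mathbb R^J}\lambda^{-\varepsilon}\prod_{j\in J}\frac{d\eta_j}{1+|\eta_j|}<\infty\qquad\text{for every }\varepsilon>0.\tag{6}$$

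### 4.2. Averaging over the matrix

*Proof of Theorem 3.1.* Let $Q=\tau Z$, and let $U'$ be the cube $U$ enlarged by one unit on every side. For $u\in U'$ and $|\beta|\le k+d$,

$$\partial_u^\beta c_J(u,\eta)=\mathbb E\big[a_\beta(\xi)e^{i\langle\zeta,\xi\rangle}\big],\qquad\zeta:=\sum_{j\in J}\eta_jq_j.$$

The amplitude $a_\beta$ does not involve the rows indexed by $J$. It satisfies $|a_\beta|\le\lambda^{|\beta|}W$, where $W(\xi)$ has all moments and $W$ does not depend on $Q$, $u$ or $\eta$.

The vector $\zeta$ is centered Gaussian with covariance $\tau^2\|\eta\|^2\mathrm{Id}$. Expanding the square and integrating first over the rows in $J$ gives

$$\begin{aligned}\mathbb E_Z|\partial_u^\beta c_J(u,\eta)|^2&\le\lambda^{2|\beta|}\,\mathbb E\Big[W(\xi)W(\xi')e^{-\tau^2\|\eta\|^2\|\xi-\xi'\|^2/2}\Big]\\&\le C\lambda^{2|\beta|}(\tau\lambda)^{-\sigma}\,\mathbb E\big[W(\xi)W(\xi')(1+\|\xi-\xi'\|^{-\sigma})\big].\end{aligned}$$

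The last expectation is finite by Hölder's inequality, since $\sigma<s$.

When $d\ge1$, the Sobolev inequality on cubes of side $1/\lambda$ gives, for smooth $F$,

$$\sup_U|F|^2\le C\sum_{|\beta'|\le d}\lambda^{d-2|\beta'|}\int_{U'}|\partial^{\beta'}F|^2.$$

Consequently, for all $d\ge0$ and $|\beta|\le k$,

$$\mathbb E_Z\sup_{u\in U}|\partial_u^\beta c_J(u,\eta)|\le C\tau^{-\sigma/2}\lambda^{|\beta|+(d-\sigma)/2}.$$

Since $k+(d-\sigma)/2<0$, (6) yields $\mathbb E_ZM_J(\tau Z)\le C\tau^{-\sigma/2}$. Apply Lemma 4.1 along a sequence of pairs $(U,R)$ exhausting the space. The law of $\tau Z$ is equivalent to Lebesgue measure, so both assertions follow. □

*Proof of Theorem 3.3.* We may assume $b<1$. Let $f$ be the density, take $k=2$, and fix the rows outside $J$. The function $f_J(z):=f(z)\prod_{j\notin J}\Theta(\langle q_j,z\rangle)$ lies in $H^b$, because the multiplier is bounded and Lipschitz. Moreover, $c_J(\eta)=\hat f_J(-\sum_{j\in J}\eta_jq_j)$.

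Give the rows in $J$ independent standard Gaussian entries. By Cauchy–Schwarz,

$$\begin{aligned}\mathbb E|c_J(\eta)|&=C\|\eta\|^{-m}\int|\hat f_J(\zeta)|e^{-\|\zeta\|^2/(2\|\eta\|^2)}d\zeta\\&\le C\|\eta\|^{-m}\|f_J\|_{H^b}\Big(\int\|\zeta\|^{-2b}e^{-\|\zeta\|^2/\|\eta\|^2}d\zeta\Big)^{1/2}\\&=C\|f_J\|_{H^b}\|\eta\|^{-m/2-b}.\end{aligned}$$

Also $|c_J|\le1$. Since $m/2+b>2$, (6) shows that $M_J(Q)$ is finite almost surely. Fubini's theorem and Lemma 4.1, applied for $R=1,2,\dots$, give the first assertion. The second follows because a compactly supported $C^\alpha$ function lies in $H^b$ for every $b<\alpha$. □

## 5. Dimensions two to four: construction of the densities

Throughout this section $m\in\{2,3,4\}$. We first construct small perturbations that create a large second derivative in all directions of a fixed cone. A category argument then handles arbitrary systems.

### 5.1. Large second derivatives – scalar case

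Write $z=(w,v)\in\mathbb R^{m-1}\times\mathbb R$ and $\Omega:=[-1,1]^{m-1}$. For $F\in C_c^\infty(\mathbb R^m)$, define

$$\mathcal TF(\theta,t):=\frac{d^2}{dt^2}\int_{\{v+\langle\theta,w\rangle\le t\}}F=\int\partial_vF(w,t-\langle\theta,w\rangle)\,dw,$$

and put $\mathcal T^*F(\theta):=\max_t|\mathcal TF(\theta,t)|$.

#### 5.1.1. Known results

We use Bernstein's inequality [1, Chapter 2]. If $X_i$ are independent and centered, with $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le V$, then

$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).\tag{7}$$

We also need a standard consequence of the Fourier slice formula. Fix a smooth probability density $\kappa$ supported in $\mathbb B$, and set $\kappa_\rho:=\rho^{-m}\kappa(\cdot/\rho)$.

**Lemma 5.1.** *Let $m=4$ and $0<\rho\le1/2$, and let $D\in L^2$ be supported in a fixed ball. Then*

$$\int_\Omega\mathcal T^*(D*\kappa_\rho)\,d\theta\le C\sqrt{\log(1/\rho)}\,\|D\|_2.$$

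*Moreover, $\mathcal T^*(D*\kappa_\rho)$ is Lipschitz on $\Omega$ with constant at most $C\rho^{-4}\|D\|_2$.*

*Proof.* Let $F=D*\kappa_\rho$. The Fourier transform of $\mathcal TF(\theta,\cdot)$ is $r\mapsto ir\hat F(r\theta,r)$. The substitution $\zeta=(r\theta,r)$ has Jacobian $|r|^3$, so

$$\int_\Omega\mathcal T^*F\,d\theta\le\int_\Omega\int_{\mathbb R}|r||\hat F(r\theta,r)|\,dr\,d\theta\le C\int|\hat D(\zeta)||\hat\kappa(\rho\zeta)|\|\zeta\|^{-2}d\zeta.$$

On $\|\zeta\|\le1$, use $|\hat D|\le\|D\|_1\le C\|D\|_2$. On the complement, use Cauchy–Schwarz and

$$\int_{\|\zeta\|\ge1}|\hat\kappa(\rho\zeta)|^2\|\zeta\|^{-4}d\zeta\le C\log(1/\rho).$$

Finally, $\|\nabla_\theta\mathcal TF\|_\infty\le C\|\nabla^2F\|_\infty\le C\|\nabla^2\kappa_\rho\|_2\|D\|_2\le C\rho^{-4}\|D\|_2$. □

#### 5.1.2. Random sums of nested plates

Choose $\chi\in C_c^\infty(\mathbb R^{m-1})$ with integral one and support in $\{\|w\|_1\le1\}$. Choose $\vartheta\in C_c^\infty(-2,2)$ with $\vartheta^{(m+1)}=1$ on $[-1,1]$. For $\psi(w,v):=\chi(w)\vartheta^{(m)}(v)$ we have

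$$\mathcal T\psi(\theta,t)=\int\chi(w)\,\vartheta^{(m+1)}(t-\langle\theta,w\rangle)\,dw.$$

Integrating by parts $m+1$ times gives $\mathcal T^*\psi(\theta)\le C\|\theta\|_\infty^{-m-1}$. We can therefore fix an integer $L\ge2$ such that

$$\mathcal T\psi(\theta,0)=1\quad\text{and}\quad\sum_{\nu\in\mathbb Z^{m-1}\setminus\{0\}}\mathcal T^*\psi(\theta-L\nu)\le\frac12\qquad\text{for all }\theta\in\Omega.\tag{8}$$

The construction depends on integers $1\le N\le\ell$ and on a set $\Gamma\subset\delta\mathbb Z^{m-1}\cap\Omega$, where $\delta:=2^{-\ell}$. Put $\mu:=\delta^{m-1}|\Gamma|$ and $r_j:=\delta2^{-j}$. Note that $\mu\le C$, and that $r_j\ge\delta^2$ for $j<N$. The *cell* of $\gamma\in\Gamma$ is $\{\theta\in\Omega:\|\theta-\gamma\|_\infty\le\delta\}$.

Number the residue classes of $\mathbb Z^{m-1}$ modulo $L$ from $1$ to $L^{m-1}$, and let $\iota(\gamma)$ be the number of the class of $\gamma/\delta$. Independently, choose uniform signs $\varepsilon_\gamma$ and points $z_\gamma=(w_\gamma,v_\gamma)$ uniform in $[0,1]^m+20\iota(\gamma)e_m$. Define

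$$A_\gamma(w,v):=\Big(w,\frac{v+\langle\gamma,w\rangle}{\delta}\Big),\qquad\psi_{\gamma,j}(z):=\delta2^{j(m-2)}\psi\big(2^jA_\gamma(z-z_\gamma)\big),$$

$$S_j:=\sum_{\gamma\in\Gamma}\varepsilon_\gamma\psi_{\gamma,j},\qquad S:=\sum_{j=0}^{N-1}S_j.$$

The $N$ plates attached to one cell share their center and sign, so their effects on $\mathcal TS$ add up. At a fixed point $z$, plates from different cells largely cancel.

**Lemma 5.2.**

*a) Every realization of $S$ is supported in a ball depending only on $m$. It satisfies $\|\nabla S\|_\infty+\|\nabla^2S\|_\infty\le C\delta^{-8}$, and $\mathcal T^*S\ge N/2$ on the cell of each $\gamma\in\Gamma$.*

*b) Some realization satisfies, for all $j<N$,*

$$\|S_j\|_\infty+r_j\|\nabla S_j\|_\infty\le C\Big(r_j^{(4-m)/2}\sqrt{\mu\ell}+\delta2^{j(m-2)}\ell\Big).$$

*Proof.* a) On the support of $\psi_{\gamma,j}$ we have $\|w-w_\gamma\|_1\le1$ and $|v-v_\gamma|\le2$. This proves the support assertion. Summing absolute values gives $\|\nabla^lS_j\|_\infty\le Cr_j^{2-m-l}$ for $l\le2$, which implies the derivative bound.

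Put $t_\gamma(\theta):=v_\gamma+\langle\theta,w_\gamma\rangle$. A change of variables gives

$$\mathcal T\psi_{\gamma,j}(\theta,t)=\mathcal T\psi\Big(\frac{\theta-\gamma}{\delta},\frac{t-t_\gamma(\theta)}{r_j}\Big).\tag{9}$$

Let $\theta$ lie in the cell of $\gamma$. On the support of any $\psi_{\gamma',j}$, the value of $v+\langle\theta,w\rangle$ is within $7$ of $20\iota(\gamma')$. Likewise, $t_\gamma(\theta)$ is within $7$ of $20\iota(\gamma)$. Hence only those $\gamma'$ with $\iota(\gamma')=\iota(\gamma)$ contribute at $t=t_\gamma(\theta)$. By (8) and (9),

$$\varepsilon_\gamma\,\mathcal TS_j(\theta,t_\gamma(\theta))\ge\tfrac12.$$

Summing over $j$ proves a).

b) Fix $z$ and $j$. The variables $\varepsilon_\gamma\psi_{\gamma,j}(z)$ are independent, centered and bounded by $C\delta2^{j(m-2)}$. The support of $\psi_{\gamma,j}$ has volume at most $C\delta2^{-jm}$, so their total variance is at most

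$$C|\Gamma|\,\delta^22^{2j(m-2)}\,\delta2^{-jm}=C\mu\,r_j^{4-m}.$$

The same estimates hold for the components of $r_j\varepsilon_\gamma\nabla\psi_{\gamma,j}(z)$.

Take a $\delta^{10}$-net of the supporting ball with at most $C\delta^{-10m}$ points. By (7) and a union bound, the claimed estimate holds on this net for all $j<N$ with positive probability, if its constant is large enough. By the bounds on $\nabla^lS_j$ above, passing from the net to the whole ball adds at most $C\delta^2$. This is absorbed by the second term. □

#### 5.1.3. The perturbations

**Proposition 5.3.** *For every open ball $B\subset\mathbb R^m$ and all $\varepsilon,K>0$, there is $F\in C_c^\infty(B)$ with $\int F=0$, $\|F\|_\omega\le\varepsilon$, and*

$$\max_t\mathcal TF(\theta,t)\ge K,\qquad\min_t\mathcal TF(\theta,t)\le-K\qquad\text{for all }\theta\in\Omega.$$

*Proof.* It suffices to find smooth functions $F$, supported in one fixed ball, for which

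$$\frac{\inf_\Omega\mathcal T^*F}{\|F\|_\omega}\longrightarrow\infty.\tag{10}$$

Indeed, replace $F$ by $F-F(\cdot-He_m)$, with $H$ a large fixed number. For $\theta\in\Omega$, the transforms of the two terms have disjoint supports in $t$. The new function thus has integral zero, and its transform takes large values of both signs. A fixed dilation and translation move the support into $B$ and change the ratio in (10) by a bounded factor. Multiplication by a scalar completes the reduction.

*Case $m=2$.* Take $N=1$ and the full grid $\Gamma$, whose cells cover $\Omega$. Lemma 5.2 gives $\mathcal T^*S\ge1/2$ and $\|S\|_\infty+\delta\|\nabla S\|_\infty\le C\delta\ell$. Hence $\|S\|_\omega\le C\delta^{1-\alpha}\ell$, which tends to zero as $\ell\to\infty$.

*Case $m=3$.* Take $\ell=8N$ and the full grid. For $j<N$ we have $\delta2^j\ell\le Cr_j^{1/2}$. Lemma 5.2 b) then gives

$$|S(z)-S(z')|\le C\sqrt N\sum_{j<N}\min\big\{r_j^{1/2},\,r_j^{-1/2}\|z-z'\|\big\}\le C\sqrt N\,\|z-z'\|^{1/2}.$$

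Thus $\|S\|_\omega\le C\sqrt N$, while $\mathcal T^*S\ge N/2$.

*Case $m=4$.* Again take $\ell=8N$ and the full grid, with $N$ large. Lemma 5.2 b) now gives only $\|S\|_\infty\le CN$, which is not enough. We truncate $S$ and then repair the directions damaged by the truncation.

*Step 1: truncation.* We have $S(z)=\sum_\gamma\varepsilon_\gamma\delta\,\Psi(A_\gamma(z-z_\gamma))$, where $\Psi:=\sum_{j<N}4^j\psi(2^j\cdot)$. The function $\Psi$ vanishes for $\|z\|>3$ and satisfies $|\Psi(z)|\le C\min\{\|z\|^{-2},4^N\}$. Therefore $\|\Psi\|_2^2\le CN$.

For fixed $z$, the summands of $S(z)$ are bounded by $C\delta4^N\le C$. Their total variance is at most $|\Gamma|\delta^3\|\Psi\|_2^2\le CN$.

Put $\epsilon:=(1/2-\alpha)/2$ and $\Lambda:=N^{1/2+\epsilon}$. By (7),

$$\mathbb P(|S(z)|\ge t)\le2e^{-ct\Lambda/N}\qquad\text{for }t\ge\Lambda.$$

Let $\tilde S:=\max\{-\Lambda,\min\{S,\Lambda\}\}$ and $D:=S-\tilde S$. Integrating the tail bound gives $\mathbb E\|D\|_2^2\le CNe^{-cN^{2\epsilon}}$. For large $N$, we may therefore fix a realization with $\|D\|_2\le N^{-10}$.

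Set $\rho:=\delta^9$ and $F_1:=\tilde S*\kappa_\rho$, so that $\|F_1\|_\infty\le\Lambda$. By Lemma 5.2 a), $\mathcal T^*(S-S*\kappa_\rho)\le C\rho\delta^{-8}\le1$. Writing $\Delta:=\mathcal T^*(D*\kappa_\rho)$, we obtain

$$\mathcal T^*F_1\ge N/2-1-\Delta\qquad\text{on }\Omega.\tag{11}$$

*Step 2: the damaged directions.* By Lemma 5.1 and Markov's inequality, the set $\{\Delta>1\}$ has measure at most $C\sqrt N\,N^{-10}\le N^{-9}$. By the same lemma, $\Delta$ is $\rho^{-4}$-Lipschitz for the maximum norm when $N$ is large.

Put $\delta':=\rho^4=2^{-288N}$. Let $\Gamma'$ consist of the points of $\delta'\mathbb Z^3\cap\Omega$ whose cells, of radius $\delta'$, meet $\{\Delta>3\}$. Each such cell lies in $\{\Delta>1\}$ and has measure at least $(\delta')^3$. No point belongs to more than $27$ cells. Hence

$$(\delta')^3|\Gamma'|\le27N^{-9}.$$

*Step 3: repair.* Apply Lemma 5.2 to $\delta'$ and $\Gamma'$, with a single scale. It gives a function $F_2$ with $\mathcal T^*F_2\ge1/2$ on $\{\Delta>3\}$ and

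$$\|F_2\|_\infty\le C\big(\sqrt{N^{-9}N}+\delta'N\big)\le CN^{-4}.$$

Let $F:=F_1+NF_2(\cdot-He_m)$. Here $H$ is fixed and so large that, for $\theta\in\Omega$, the two transforms have disjoint supports in $t$. By (11),

$$\mathcal T^*F=\max\{\mathcal T^*F_1,\,N\mathcal T^*F_2\}\ge N/2-4\qquad\text{on all of }\Omega.$$

It remains to bound $\|F\|_\omega$. We have $\|F\|_\infty\le2\Lambda$ and $\|\nabla F\|_\infty\le1/t_0$, where $t_0:=2^{-C_0N}$ for a constant $C_0$. Both $\omega(t)$ and $t/\omega(t)$ increase on $(0,1]$. Considering distances above and below $t_0$ separately gives

$$\|F\|_\omega\le C\Lambda/\omega(t_0)\le CN^{1/2+\epsilon+\alpha}=CN^{1-\epsilon}.$$

This proves (10). □

### 5.2. Proof of the main result – vector-valued case

*Proof of Theorem 3.4.* Fix an open ball $B$ with rational center and radius whose closure lies in $\mathbb B$. Fix also integers $p,M\ge1$, an index $i\le m$, and a sign $\pm$.

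Let $\mathcal A$ be the compact set of tuples $\pi=(q_1,\dots,q_p,y_2,\dots,y_p)$ such that:

i) all $q_j$ are unit vectors, and the $i$-th coordinate of $q_1$ has maximal absolute value;

ii) $|\langle q_1,q_j\rangle|\le1-1/M$ and $\sup_{z\in B}\langle q_j,z\rangle\le y_j\le M$ for $j\ge2$.

For an integrable function $f$, put

$$\phi_{f,\pi}(t):=\int f(z)\,\mathbf 1\{\langle q_1,z\rangle\le t,\ \langle q_j,z\rangle\le y_j\text{ for }j\ge2\}\,dz.$$

Let $\mathcal E$ be the set of $f\in\mathcal D$ for which there is $\pi\in\mathcal A$ such that $Mt^2\pm\phi_{f,\pi}(t)$ is convex on the open interval $\{\langle q_1,z\rangle:z\in B\}$.

*Claim 1: $\mathcal E$ is closed.* Hyperplanes are null sets, so $\phi_{f,\pi}(t)$ is continuous in $(f,\pi)$ by dominated convergence. The endpoints of the interval are continuous in $q_1$. The claim follows because $\mathcal A$ is compact and convexity passes to pointwise limits.

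*Claim 2: $\mathcal E$ has empty interior.* The smooth members of $\mathcal D$ that are positive on $\mathbb B$ are dense. Let $f$ be one of them. Then

$$\phi_{f,\pi}'(t)=\int_{q_1^\perp}f(z+tq_1)\,\mathbf 1\{\langle q_j,z\rangle\le y_j-t\langle q_j,q_1\rangle\text{ for }j\ge2\}\,dz.$$

For $j\ge2$, the projection of $q_j$ onto $q_1^\perp$ has norm at least $M^{-1/2}$. Replacing $t$ by $t'$ therefore changes the indicator, within the unit ball of $q_1^\perp$, on a set of measure at most $Cp\sqrt M\,|t-t'|$. Since $f$ is bounded and Lipschitz, $\phi'_{f,\pi}$ has a Lipschitz constant $L_0$ that is uniform over $\pi\in\mathcal A$.

After permuting coordinates, assume $i=m$. Take $F$ from Proposition 5.3, with $K>L_0+2M$ and $\varepsilon$ arbitrarily small. For small $\varepsilon$ we have $f+F\in\mathcal D$.

Let $\pi\in\mathcal A$. Then $q_1=\varsigma(\theta,1)$ for some $\theta\in\Omega$ and $0<|\varsigma|\le1$. The constraints with $j\ge2$ hold throughout the support of $F$, so

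$$\phi_{F,\pi}''(t)=\operatorname{sign}(\varsigma)\,\varsigma^{-2}\,\mathcal TF(\theta,t/\varsigma).$$

On the interval in question, this continuous function takes a value at least $K$ and a value at most $-K$. Since $K>L_0+2M$, the function $Mt^2\pm(\phi_{f,\pi}+\phi_{F,\pi})$ is not convex there. Thus $f+F\notin\mathcal E$, which proves the claim.

There are countably many sets $\mathcal E$. By Baire's theorem, the complement of their union is a dense $G_\delta$ subset of $\mathcal D$. Let $f$ belong to it, let $Q$ be admissible, and suppose $0<\Phi_Q(\bar y)<1$. Rescaling the coordinates of $y$, we may assume that the rows are unit vectors.

The polyhedron $\{z:Qz\le\bar y\}$ meets $\mathbb B$ in a set of positive volume and does not contain $\mathbb B$. Hence one of its facets meets $\mathbb B$ in a set of positive $(m-1)$-dimensional measure. By admissibility, the points at which two constraints are active lie in finitely many affine subspaces of codimension two. The polyhedron therefore contains a point $\bar z\in\mathbb B$ at which exactly one constraint is active, say the first.

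Suppose that $\Phi_Q$ is semiconvex or semiconcave on a ball $V$ around $\bar y$. Choose a rational ball $B\ni\bar z$ with closure in $\mathbb B$. Take it so small that the other constraints hold on $B$ and

$$\{(\langle q_1,z\rangle,\bar y_2,\dots,\bar y_p):z\in B\}\subset V.$$

On this segment, $\Phi_Q$ equals $\phi_{f,\pi}$ with $\pi=(q_1,\dots,q_p,\bar y_2,\dots,\bar y_p)$. For large $M$ and a suitable index and sign, $f$ then belongs to the corresponding set $\mathcal E$. This contradicts the choice of $f$. □
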